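# A Short Proof of Average Optimality for Irreducible Controlled Markov Set-Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Hosaka and Kurano showed that, in a controlled Markov set-chain with finitely many states and actions and with irreducible transition matrices, two optimality equations yield a policy that is average-optimal among stationary policies. We give a short, self-contained proof of their theorem, including existence and uniqueness for both equations.

Each equation is relaxed to an inequality, and its constant is made as small as possible. Irreducibility then forces equality in every state. The argument uses no discounting, fixed-point theorem, invariant distribution or policy iteration.

**Keywords:** Controlled Markov set-chains, average reward, optimality equations, Collatz–Wielandt formula.

## 1 Introduction and notations

A controlled Markov set-chain is a Markov decision process whose transition probabilities may change at every step within known intervals. The average reward of a stationary policy is therefore interval-valued. Hosaka and Kurano [5] constructed an average-optimal policy under a uniform scrambling condition. Song, Hosaka and Kurano [8, Theorem 4.1] did so under irreducibility. Their proof, given in outline, adapts a theorem of Bather [3] to evaluate each policy and then runs policy improvement twice.

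Optimality equations of this kind have since been solved for more general models. One method bounds the orbits of the dynamic programming operator in the span seminorm and then extracts a fixed point [1, 4]. Another bounds the span of the discounted values and lets the discount vanish [9, 12]. For polytopic uncertainty, one can also start from Kohlberg's invariant half-line theorem, as in [10].

The purpose of this paper is to prove the theorem of [8] without any span estimate or approximating sequence. One consequence of irreducibility, Lemma 2.1, gives existence, uniqueness and the strict comparison of policies. It treats the equations of a fixed policy and both optimality equations at once. The only limit taken is the one that defines the average reward.

The idea of showing that an extremal solution of an inequality solves the equation comes from Wielandt's proof of the Perron–Frobenius theorem [11]. The minimization we use is the nonlinear Collatz–Wielandt problem [4, Proposition 1], whose attainment for piecewise affine operators is known (cf. [2, Theorem 1]). For ordinary Markov decision processes it is the classical linear program [6, Chapter 8]. The uniqueness argument is the usual strong maximum principle (cf. [1, Section 3]). Our contribution is to reduce the whole theorem to these elementary ideas.

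None of the results above is assumed. We use only two textbook facts about polyhedra [7]:

- A nonempty bounded polyhedron is the convex hull of its finitely many vertices.
- A linear function that is bounded below on a nonempty closed polyhedron attains its minimum there.

Vectors are ordered componentwise, and $e=(1,\dots,1)'$. For $x\le y$ in $\mathbb R^n$, we write $[x,y]$ for the vector of intervals $[x_i,y_i]$, identified with the box $\{z: x\le z\le y\}$. The relation $[x,y]<[z,w]$ means that $x\le z$, $y\le w$ and $[x,y]\ne[z,w]$.

Let $S=\{1,\dots,n\}$ be the set of states and $A$ the finite set of actions. Each pair $(i,a)$ has a reward $r(i,a)\ge0$ and a nonempty polytope of probability row vectors
$$
\mathbf q(i,a)=\{q\ge 0 : qe=1,\ \ \underline q(\cdot|i,a)\le q\le \overline q(\cdot|i,a)\}.
$$
Let $F$ be the set of stationary policies, that is, of maps $f:S\to A$. For $f\in F$, let $r(f)$ be the vector with entries $r(i,f(i))$. Let $\mathcal Q(f)$ be the set of matrices whose $i$th row belongs to $\mathbf q(i,f(i))$ for every $i$.

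The possible expected total rewards over $T\ge1$ periods form the set
$$
V_T(f)=\{r(f)+Q_1r(f)+\dots+Q_1\cdots Q_{T-1}r(f) : Q_1,\dots,Q_{T-1}\in\mathcal Q(f)\}.
$$
As in [8], rewards are regarded as vectors of intervals. Thus $v_T(f)$ has $i$th entry $\{z_i:z\in V_T(f)\}$, which is a compact interval because $V_T(f)$ is compact and connected. (The closing remark comments on this convention.) The average reward is
$$
v(f)=\{x\in\mathbb R^n:\operatorname{dist}(x,\,T^{-1}v_T(f))\to0\ \text{ as } T\to\infty\}.
$$

**Definition.** A policy $f^*\in F$ is *average-optimal* if no $f\in F$ satisfies $v(f^*)<v(f)$.

## 2 Assumption and preliminary lemmas

The following assumption is in force throughout.

**Assumption A (irreducibility).** For every $f\in F$, every $Q\in\mathcal Q(f)$ and every nonempty proper subset $I\subset S$, there are $i\in I$ and $j\notin I$ with $Q_{ij}>0$.

In [8] the assumption is written as $Q^t>0$ for some $t$. That condition implies ours, which also allows periodic matrices.

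Given nonempty sets $B_1,\dots,B_n\subset A$, define a *lower* and an *upper* operator on $\mathbb R^n$ by
$$
(\underline Ux)_i=\max_{a\in B_i}\Big(r(i,a)+\min_{q\in\mathbf q(i,a)}qx\Big),\qquad
(\overline Ux)_i=\max_{a\in B_i}\Big(r(i,a)+\max_{q\in\mathbf q(i,a)}qx\Big).\tag{2.1}
$$
When $B_i=\{f(i)\}$ for all $i$, we denote them by $\underline L(f)$ and $\overline L(f)$. The letter $U$ stands for any operator in (2.1). Since each $q$ is a probability vector,
$$
x\le y\ \Rightarrow\ Ux\le Uy,\qquad U(x+ce)=Ux+ce\quad(c\in\mathbb R).\tag{2.2}
$$

**Lemma 2.1.** *Let $x\le y$, and suppose that $I=\{i:x_i=y_i\}$ is neither empty nor $S$. Then $(Ux)_i<(Uy)_i$ for some $i\in I$.*

*Proof.* For each $i$, let $f(i)\in B_i$ attain the maximum in $(Ux)_i$. Choose $Q\in\mathcal Q(f)$ row by row, minimizing $Qy$ if $U$ is a lower operator and maximizing $Qx$ if it is an upper one. In both cases
$$
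Ux\le r(f)+Qx,\qquad Uy\ge r(f)+Qy .
$$
Take $i\in I$ and $j\notin I$ with $Q_{ij}>0$. Then $(Uy-Ux)_i\ge Q_{ij}(y_j-x_j)>0$. ∎

**Lemma 2.2.**

(i) *There are $g\in\mathbb R$ and $h\in\mathbb R^n$ with $Uh=ge+h$.*

(ii) *For any such pair, $Uy\le ge+y$ implies $y-h\in\mathbb Re$, and hence $Uy=ge+y$.*

(iii) *The number $g=g(U)$ is unique, and $h$ is unique up to an additive constant.*

*Proof.* (i) Consider the pairs $(c,x)\in\mathbb R\times\mathbb R^n$ satisfying
$$
Ux\le ce+x.\tag{2.3}
$$
One such pair is $(\max r,\,0)$. All of them have $c\ge0$, since $(Ux)_i\ge x_i$ at a smallest coordinate of $x$. Condition (2.3) says that, for each $i$ and each $a\in B_i$, the linear inequality $r(i,a)+qx\le c+x_i$ holds at some vertex $q$ of $\mathbf q(i,a)$ (lower case) or at every vertex (upper case). The pairs therefore form a finite union of closed polyhedra, on which $c$ attains a least value $g$.

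Among the vectors $h$ with $Uh\le ge+h$, choose one for which
$$
I=\{i:(Uh)_i=g+h_i\}
$$
has the fewest elements. The set $I$ is nonempty, since otherwise $g$ could be decreased. We show that $I=S$.

Suppose not. Obtain $x$ from $h$ by subtracting $\varepsilon>0$ from every coordinate outside $I$, where $\varepsilon$ is so small that $(Uh)_i<g+x_i$ for all $i\notin I$. Then
$$
Ux\le Uh\le ge+x .
$$
The second inequality is strict at every state outside $I$. By Lemma 2.1, the first is strict at some state in $I$. Thus $Ux\le ge+x$ holds with fewer than $|I|$ equalities, contrary to the choice of $h$.

(ii) After adding a constant to $h$, we may assume that $h\le y$ with equality in some coordinate. If $h\neq y$, Lemma 2.1 gives a state $i$ with $h_i=y_i$ and
$$
g+h_i=(Uh)_i<(Uy)_i\le g+y_i,
$$
which is impossible.

(iii) Let $(g,h)$ and $(c,y)$ be two solutions, labelled so that $c\le g$. Then (ii) gives $y-h\in\mathbb Re$ and $Uy=ge+y$, so $c=g$. ∎

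## 3 Asymptotic properties of $v_T(f)$

For $f\in F$, put $\underline v(f)=g(\underline L(f))$ and $\overline v(f)=g(\overline L(f))$. These numbers are the endpoints of the average reward.

**Theorem 3.1.** *Under Assumption A, every $f\in F$ satisfies*
$$
v_T(f)=[\,T\underline v(f)e+O(1),\ T\overline v(f)e+O(1)\,]\qquad(T\to\infty).
$$
*Consequently, $v(f)=[\underline v(f)e,\ \overline v(f)e]$.*

*Proof.* With $V_0(f)=\{0\}$, we have
$$
V_{T+1}(f)=\{r(f)+Qz:Q\in\mathcal Q(f),\ z\in V_T(f)\}.
$$
The rows of $Q$ are nonnegative and can be chosen independently. By induction, $V_T(f)$ therefore has least element $\underline L(f)^T0$ and greatest element $\overline L(f)^T0$, where the exponent denotes iteration. These two vectors are the endpoints of $v_T(f)$.

Let $L$ be either operator. Take $h$ with $Lh=g(L)e+h$, and put $m=\max_i|h_i|$. Applying $L^T$ to $h-me\le0\le h+me$ and using (2.2), we get
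$$
Tg(L)e+h-me\ \le\ L^T0\ \le\ Tg(L)e+h+me .
$$
This is the first assertion. Dividing by $T$ and letting $T\to\infty$ gives the second. ∎

## 4 Average-optimal policies

We first compare an operator with the policies it allows.

**Lemma 4.1.** *Let $Uh=ge+h$, and let $f(i)\in B_i$ for all $i$. Put $L=\underline L(f)$ if $U$ is a lower operator, and $L=\overline L(f)$ if it is an upper one. Then $g(L)\le g$, with equality if and only if $Lh=Uh$.*

*Proof.* If $g(L)\ge g$, then
$$
Lh\le Uh=ge+h\le g(L)e+h .
$$
By Lemma 2.2(ii) applied to $L$, the two ends are equal. Hence $g(L)=g$ and $Lh=Uh$. Conversely, $Lh=Uh=ge+h$ gives $g(L)=g$ by Lemma 2.2(iii). ∎

The *left side optimality equation* is
$$
\underline v^*+\underline h_i=\max_{a\in A}\Big(r(i,a)+\min_{q\in\mathbf q(i,a)}q\underline h\Big)\qquad(i\in S).\tag{4.1}
$$
Let $A_i$ be the set of actions attaining this maximum. The *right side optimality equation* is
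$$
\overline v^*+\overline h_i=\max_{a\in A_i}\Big(r(i,a)+\max_{q\in\mathbf q(i,a)}q\overline h\Big)\qquad(i\in S).\tag{4.2}
$$
Let $A_i^*\subset A_i$ be the set of actions attaining the maximum in (4.2).

The next statement contains Theorem 4.1 of [8], together with Lemmas 4.2 and 4.3 of that paper.

**Theorem 4.1.** *Under Assumption A, the following hold.*

(i) *Equations (4.1) and (4.2) have solutions. The numbers $\underline v^*,\overline v^*$ are unique, and $\underline h,\overline h$ are unique up to additive constants. The nonempty sets $A_i,A_i^*$ do not depend on the solutions chosen.*

(ii) *Every $f^*\in F$ with $f^*(i)\in A_i^*$ for all $i$ is average-optimal, and $v(f^*)=[\underline v^*e,\ \overline v^*e]$.*

*Proof.* (i) Apply Lemma 2.2 to the lower operator with $B_i=A$, and then to the upper operator with $B_i=A_i$. Adding a constant to a solution does not change the maximizing actions.

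(ii) The condition $Lh=Uh$ in Lemma 4.1 says that $f(i)$ is a maximizing action at every state. Applying that lemma to the same two operators leaves three cases for $f\in F$:

1. If $f(i)\notin A_i$ for some $i$, then $\underline v(f)<\underline v^*$.
2. If $f(i)\in A_i$ for all $i$, but $f(i)\notin A_i^*$ for some $i$, then $\underline v(f)=\underline v^*$ and $\overline v(f)<\overline v^*$.
3. If $f(i)\in A_i^*$ for all $i$, then $\underline v(f)=\underline v^*$ and $\overline v(f)=\overline v^*$.

By Theorem 3.1, the third case gives the stated value of $v(f^*)$, and in none of the cases is $v(f^*)<v(f)$. ∎

We illustrate the result with the two-state example of [8]. Here $q_2$ is the probability of moving to state 2.

| $(i,a)$ | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|
| $r(i,a)$ | $1$ | $1$ | $2$ | $2.1$ |
| range of $q_2$ | $[1/3,1/2]$ | $[1/2,3/5]$ | $[1/2,2/3]$ | $[2/5,1/2]$ |

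Put $x=(0,s)'$ in (2.3). For both equations, $s<0$ forces $c>2$, so we look among $s\ge0$. For (4.1), inequality (2.3) reads
$$
c\ge\max\{1+s/2,\ \ 2-s/2,\ \ 2.1-3s/5\}.
$$
The least $c$ is $3/2$, attained at $s=1$. This gives $A_1=\{2\}$ and $A_2=\{1,2\}$. For (4.2), the inequality reads
$$
c\ge\max\{1+3s/5,\ \ 2-s/3,\ \ 2.1-s/2\}.
$$
The least $c$ is $23/14$, attained at $s=15/14$. This gives $A_1^*=\{2\}$ and $A_2^*=\{1\}$. Hence the policy $f^*(1)=2$, $f^*(2)=1$ is average-optimal, with $v(f^*)=[\tfrac32e,\tfrac{23}{14}e]$.

**Remark.** The paper [8] does not distinguish $V_T(f)$ from $v_T(f)$, but its formula for $v(f^*)$ has to be read coordinatewise, as we have done. In the example, $|(Qz)_1-(Qz)_2|\le\frac13|z_1-z_2|$ for every admissible $Q$. The limit of $T^{-1}V_T(f^*)$ therefore lies on the diagonal and is not the full box. The distinction does not affect optimality. Indeed, if $V_T(f)$ replaces $v_T(f)$ in the definition of $v(f)$, the proof of Theorem 3.1 shows that the resulting set still has least element $\underline v(f)e$ and greatest element $\overline v(f)e$.
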